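# Gradients in Star-Convex Optimization: The Lipschitz Threshold, Determinism, and Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods minimize Lipschitz star-convex functions at the same dimension-free rate as convex ones, and it has been suggested that normalization could remove the Lipschitz assumption. We show that the assumption cannot be replaced by any weaker modulus of continuity $\omega$, even for algorithms that observe all derivatives. First, we determine the minimax error of deterministic algorithms. After $T\le e^{d^2}$ queries in dimension $d$, it is $T^{-1/d}\omega(T^{-1/d})$ up to universal constants, and function values alone attain it. Second, we show that a perturbation which is arbitrarily small relative to $\omega$ lets one simulate all derivatives of a homogeneous objective from a single function value, even against randomized algorithms. This gives a randomized lower bound of $\tilde\Omega(\sqrt{d/T})$ for $d\le T\lesssim d^2/\log d$. For log-Lipschitz functions, mirror descent driven by function values matches it up to logarithms.

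## 1 Introduction

Many analyses of gradient methods use convexity only along the segments that join the iterates to a minimizer. They therefore cover the star-convex functions of Nesterov and Polyak (2006). Joulani, György and Szepesvári (2017) made this systematic: their bounds for adaptive Mirror Descent (MD) and Follow-the-Regularized-Leader (FTRL) hold for star-convex objectives in any Hilbert space.

These bounds grow with the norms of the gradients, and a star-convex function can be arbitrarily steep across the rays from its minimizer. An example is $(\sqrt{|x|}+\sqrt{|y|})^2$, which is only $1/2$-Hölder. At the end of their Section 8.1, Joulani et al. suggest handling such functions by additional regularization, as in normalized gradient descent, and leave this open. Lee and Valiant (2016) ask more generally which assumptions make a gradient oracle useful in star-convex optimization.

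The suggestion is natural. For convex functions, normalized gradient descent has error at most $\omega(1/\sqrt T)$ under any modulus of continuity $\omega$, in any dimension (see Grimmer, 2019, and Hazan et al., 2015, for quasi-convex extensions). This paper determines which moduli allow a comparable guarantee for star-convex functions.

### 1.1 Contributions

Only the Lipschitz moduli do (Corollary 7). Three results describe what happens for all other moduli.

First, we give matching upper and lower bounds for deterministic algorithms (Section 3). For $\alpha$-Hölder functions with $\alpha<1$, the optimal error is of order $T^{-(1+\alpha)/d}$, with or without derivatives.

Second, we give a reduction that turns lower bounds for function values on homogeneous objectives into lower bounds for all local oracles (Section 4.1). It applies to randomized algorithms with exact real arithmetic, and shows that they lose a factor of about $d$ in the number of queries (Section 4.2).

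Third, we show that MD with suitable function-value feedback loses little more than this factor when $\omega$ is close to Lipschitz (Section 4.3). For Hölder moduli, our randomized upper and lower bounds do not match.

### 1.2 Notation and definitions

Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $d\ge3$. The symbols $c,C$ denote positive universal constants.

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,2]$ with $\omega(0)=0$, normalized by $\omega(2)=2$. It is subadditive and satisfies
$$\omega(r)\ge r\quad(r\le 2),\qquad \omega(\lambda r)\ge\lambda\omega(r)\quad(0\le\lambda\le1).\tag{1}$$
A function $f$ *has modulus* $K\omega$ if $|f(p)-f(p')|\le K\omega(\|p-p'\|)$. We write
$$L_\omega:=\lim_{r\downarrow0}\omega(r)/r\in[1,\infty],\qquad \psi(r):=r\,\omega(r).$$

A function $f$ is *star-convex* at a global minimizer $p^*$, with value $f^*$, if
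$$f(p^*+\lambda(p-p^*))-f^*\le\lambda(f(p)-f^*)\qquad\text{for all }p\text{ and }\lambda\in[0,1].$$
We call $f$ *regular* if at every $p$ it has all one-sided directional derivatives and a local sub-gradient, that is, a vector $g$ with $\langle g,\cdot\rangle\le f'(p;\cdot)$. These are the differentiability assumptions of Joulani et al. (2017).

A *cone* with apex $x^*$ is a function $F\ge0$ such that $F(x^*+\lambda y)=\lambda F(x^*+y)$ for all $y$ and $\lambda\ge0$.

## 2 Problem setting: optimization with a local oracle

Let $\mathcal S_d(\omega)$ be the class of regular functions on $\mathbb B$ that have modulus $\omega$ and are star-convex at some point of $\frac12\mathbb B$. An algorithm makes $T$ adaptive queries in $\mathbb B$ and outputs $\hat p\in\mathbb B$. Its decisions are measurable and defined for all sequences of answers, and its computation is unrestricted.

The *local oracle* answers a query $p$ with the germ of $f$ at $p$. It thus reveals everything that is determined by arbitrarily small neighborhoods of $p$, including the value, all derivatives and all local sub-gradients (cf. Nemirovski and Yudin, 1983).

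Let $\mathcal E^{\rm det}_{T,d}(\omega)$ and $\mathcal E^{\rm rand}_{T,d}(\omega)$ be the minimax values of $\mathbb Ef(\hat p)-f^*$ over $\mathcal S_d(\omega)$, for deterministic and randomized algorithms with this oracle. If $L_\omega<\infty$, the result of Joulani et al. (2017, Section 8.1), applied to projected gradient descent on $\frac12\mathbb B$ and its best iterate, gives
$$\mathcal E^{\rm rand}_{T,d}(\omega)\le\mathcal E^{\rm det}_{T,d}(\omega)\le L_\omega/\sqrt T.\tag{2}$$

### 2.1 Modifying a function near a ray

Both lower bounds replace a function, near certain rays from its minimizer, by functions of the first coordinate alone.

Fix $p^*=(\tau,z^*)\in\frac12\mathbb B$. For $p=(s,z)\in\mathbb R\times\mathbb R^{d-1}$, write
$$t=s-\tau,\qquad y=z-z^*,\qquad v=y/|t|.$$
On $\mathbb B$ we have $|t|,\|y\|\le2$. A *cell* of width $\delta$ is a set $Q$ on which $t$ has a prescribed sign and $\|v-v_Q\|_\infty<\delta/2$, for a prescribed center $v_Q$.

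Fix a smooth $\chi:\mathbb R^{d-1}\to[0,1]$ with compact support in $(-\frac12,\frac12)^{d-1}$. Let $\chi_Q=\chi((v-v_Q)/\delta)$ on $Q$ and $\chi_Q=0$ elsewhere. This weight is smooth away from $p^*$ and constant along open rays from $p^*$.

Call a function on $\mathbb R^d$ *admissible* if it is non-negative, Lipschitz, regular, zero at $p^*$, and convex along every ray from $p^*$. Admissible functions are star-convex at $p^*$. Given finitely many disjoint cells and admissible functions $F$ and $f_Q$, the function
$$f=F+\sum_Q\chi_Q\,(f_Q-F)\tag{3}$$
is admissible as well. Indeed, on each ray it is a fixed convex combination of $F$ and at most one $f_Q$. Regularity away from $p^*$ follows from the product rule. At $p^*$, directional derivatives exist by convexity along rays, and $0$ is a sub-gradient. The Lipschitz property follows from the gradient estimate in the next proof.

**Lemma 1 (Narrow modifications).** *Let $L_\omega=\infty$, $K\ge1$ and $\eta>0$. There is $\delta_0=\delta_0(\omega,\chi,K,\eta)>0$ with the following property. Take finitely many disjoint cells of width $\delta\le\delta_0$ with $\|v_Q\|\le K$, and $K$-Lipschitz functions $g_Q$ with $|g_Q|\le K\delta|t|$ on $Q$. Then $g=\sum_Q\chi_Qg_Q$ has modulus $\eta\omega$ on $\mathbb B$.*

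*Proof.* Take $\delta_0\le1/\sqrt d$. On $Q$ we then have $\|v\|\le K+1$, so
$$\|\nabla\chi_Q\|\le(K+2)\|\nabla\chi\|_\infty/(\delta|t|).$$
Hence $g$ is Lipschitz with constant $K'=K+K(K+2)\|\nabla\chi\|_\infty$, which does not depend on $\delta$. Also, $|g|\le2K\delta$ on $\mathbb B$.

Choose $r_0>0$ such that $K'r\le\eta\omega(r)$ for $r\le r_0$, and require $4K\delta_0\le\eta\omega(r_0)$. The Lipschitz bound covers distances up to $r_0$, and the bound on $|g|$ covers larger ones. ∎

This lemma is the only place where we use $L_\omega=\infty$.

## 3 Deterministic algorithms

**Theorem 2 (Deterministic minimax error).** *If $L_\omega=\infty$, then for all $T\ge1$,*
$$c\,\psi\big(T^{-1/(d-2)}\big)\le\mathcal E^{\rm det}_{T,d}(\omega)\le C\,\psi\Big(\big(\log(2T)/T\big)^{1/d}\Big).$$
*The upper bound uses only function values, queried in two batches. In particular, for $T\le e^{d^2}$,*
$$\mathcal E^{\rm det}_{T,d}(\omega)\asymp T^{-1/d}\,\omega(T^{-1/d})$$
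*with universal constants.*

The last statement holds because both arguments of $\psi$ are then within a constant factor of $T^{-1/d}$, and $\psi(\lambda r)\ge\lambda^2\psi(r)$ by (1).

The lower bound is proved in Appendix A. The adversary returns the same value at every query, with gradients along the first axis. It then places the minimizer at distance about $r=T^{-1/d}$ from every query, and about $r^2$ from every line through two queries. The same two scales appear in the algorithm.

*Proof of the upper bound.* Fix $r\in(0,\frac12]$. The first batch is a maximal $r$-separated set $P\subset\frac12\mathbb B$, so $|P|\le(2/r)^d$. Let
$$P_0=\{q\in P:\ f(q)\le\min_Pf+\omega(r)\},\qquad K=P_0+r\mathbb B.$$
The point of $P$ nearest to $p^*$ has value at most $f^*+\omega(r)$. Hence $p^*\in K$, and $f\le f^*+3\omega(r)$ on $K$. By star-convexity,
$$f\le f^*+3\psi(r)\quad\text{on}\quad K^*:=(1-r)p^*+rK.$$

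It remains to hit the unknown set $K^*$. Let $Y\subset K\cap\frac12\mathbb B$ be an $(r^2/2)$-net of $K\cap\frac12\mathbb B$ with $|Y|\le(3/r^2)^d$. For $y\in Y$, define
$$K_y=(1-r)y+rP_0+\tfrac{r^2}{2}\mathbb B.$$
For the $y$ nearest to $p^*$, we have $K_y\subset K^*$.

Each $K_y$ consists of $|P_0|$ balls with disjoint interiors, and lies in $U=(P_0+3r\mathbb B)\cap\mathbb B$. It therefore occupies at least a fraction $(r/6)^d$ of the volume of $U$. By a union bound, $\lceil(6/r)^d\log(2|Y|)\rceil$ uniform points of $U$ meet every $K_y$ with positive probability. So a set of this size meeting every $K_y$ exists, and it can be chosen from the first batch of answers alone. Query it and output the best point.

This uses at most $(C/r)^d\log(2/r)$ queries. Take $r=C'(\log(2T)/T)^{1/d}$ for a large constant $C'$. If this exceeds $\frac12$, the claim is trivial, since the error is always at most $2$. ∎

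**Remark 1.** In the lower bound, every query has the stated error. Thus, on some function of the class, any given deterministic variant of MD or FTRL has regret at least $cT$ at horizon $T\le2^{d-2}$. Normalization, clipping and adaptive regularization do not change this.

## 4 Randomized algorithms

Against a randomized algorithm, the function must be fixed before the queries are known. It must therefore be modified near most rays, and this creates two difficulties. The boundaries of the cells point towards the minimizer, so the algorithm must not locate them. Also, the modulus forces the modification to be small, so each answer reveals the first coordinate $\tau$ of the minimizer almost exactly.

We resolve the first difficulty by drawing the width of the cells from so many scales that binary search cannot find it. We resolve the second with $T$ layers of cells, ever closer to the hyperplane $s=\tau$. Each query takes the algorithm at most one layer deeper.

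### 4.1 Simulating the local oracle

Write points of $\mathbb R^d$ as $(s,w,x)$ with $s,w\in\mathbb R$ and $x\in\mathbb R^{d-2}$. We regard a function of $x$ also as a function on $\mathbb R^d$. The following theorem is proved in Appendix B.

**Theorem 3 (One value per query suffices).** *Let $L_\omega=\infty$ and $\eta\in(0,1)$, and let $\mathcal A$ be a randomized algorithm making $T$ queries to the local oracle. There is a randomized algorithm $\mathcal A'$, making at most $T$ value queries, with the following property.*

*For every $1$-Lipschitz cone $F$ on $\mathbb R^{d-2}$ whose apex has norm at most $1/4$, there is a random function $f$, admissible at a point of $\frac12\mathbb B$, such that*

1. *$f-F$ has modulus $\eta\omega$ on $\mathbb B$, and in particular $|f-F|\le2\eta$ there;*
2. *the output of $\mathcal A$ on $f$ and the output of $\mathcal A'$ on $F$ are within total variation distance $\eta$.*

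### 4.2 The lower bound

We apply Theorem 3 to maxima of linear functions. The rate behind the next lemma is due to Zhang et al. (2026), following the deterministic bound of Kerger (2026). We need it for an explicit family of cones, so Appendix C gives a short proof.

**Lemma 4.** *Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, with $k\ge2$ and average $\bar g$. If an algorithm makes $T$ value queries to $x\mapsto\max_i\langle g_i,x\rangle$ and outputs $\hat x$ with $\|\hat x\|\le1$, then*
$$\mathbb E\langle\bar g,\hat x\rangle\ge-\sqrt{8T\log k}\,/\,k.$$

**Theorem 5 (Randomized lower bound).** *If $L_\omega=\infty$ and $d\le T\le cd^2/\log d$, then*
$$\mathcal E^{\rm rand}_{T,d}(\omega)\ge c\sqrt{\frac{d}{T\log(2T/d)}}.$$

*Proof.* Let $D=d-2$ and $k=\lceil C(T/d)\log(2T/d)\rceil$, with $C$ large enough that $k/\log k\ge2^{13}T/D$. For small $c$, the range of $T$ forces $D$ to be large and $k\le D/16$. With $g_i\in\mathbb R^D$ as in Lemma 4, define
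$$\rho=\tfrac18\sqrt{D/k},\qquad F(x)=\frac{(\rho+\max_i\langle g_i,x\rangle)_+}{3\sqrt D}.$$

The singular values of a $k\times D$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt D$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence the event $\mathcal G$ that they lie in $[\frac12\sqrt D,\frac32\sqrt D]$ has probability at least $1-2e^{-D/32}$.

On $\mathcal G$, the equations $\langle g_i,x^*\rangle=-\rho$ have a solution with $\|x^*\|\le1/4$. Then $F$ is a $\frac12$-Lipschitz cone with apex $x^*$.

Given $\mathcal A$ and $\eta\le\frac12$, let $\hat x$ be the $x$-part of the output of $\mathcal A'$. Our choice of $k$ gives $\sqrt{8T\log k}/k\le\rho/4$, and $\mathbb E\|\bar g\|^2=64\rho^2$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$3\sqrt D\;\mathbb E[F(\hat x)\mathbf 1_{\mathcal G}]\ge\rho\,\mathbb P(\mathcal G)-\rho/4-8\rho\sqrt{\mathbb P(\mathcal G^c)}\ge\rho/2.$$
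So some fixed $F$ arising from $\mathcal G$ has $\mathbb EF(\hat x)\ge1/(48\sqrt k)$.

The corresponding $f$ of Theorem 3 has modulus $(\frac12+\eta)\omega$, so it belongs to $\mathcal S_d(\omega)$, and $f^*=0$. Since $0\le F\le2$ on $\mathbb B$, the expected error of $\mathcal A$ on $f$ is at least $1/(48\sqrt k)-4\eta$. Let $\eta\to0$. ∎

### 4.3 Mirror descent with function values

We now feed MD the two-point estimator (Shamir, 2017) at a random radius with a heavy-tailed distribution. The distribution is chosen so that the bias of smoothing telescopes across scales. Smoothing at many scales was used for star-convex functions by Lee and Valiant (2016).

**Theorem 6 (Randomized upper bound).** *For every modulus $\omega$ and every $a>0$, an algorithm using only function values achieves*
$$\mathcal E^{\rm rand}_{T,d}(\omega)\le4\sqrt d\,\Big(a+\frac{\omega(a)}{a\sqrt T}\Big).$$

*Proof.* Put $\varepsilon=a\sqrt d$ and $\Lambda=\omega(a)/a$. We may assume $\varepsilon<\frac12$ and $T\ge2$, since otherwise the bound is at least $2$.

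At $p\in\frac12\mathbb B$, draw $u$ uniformly from the unit sphere and $\rho$ with density $\varepsilon/\rho^2$ on $[\varepsilon,\infty)$. Set
$$g=\frac d{2\rho}\big(f(p+\rho u)-f(p-\rho u)\big)u\quad\text{if }\rho<\tfrac12,\qquad g=0\quad\text{otherwise}.$$
Let $f_\rho(p)$ be the average of $f$ over $p+\rho\mathbb B$. It is continuously differentiable in $(p,\rho)$, and $\mathbb E[g\mid\rho]=\nabla f_\rho(p)$ for $\rho<\frac12$ (Flaxman et al., 2005).

Put $\phi(\rho)=f_\rho(p)-f^*$. Star-convexity gives $f_{\lambda\rho}(p^*+\lambda(p-p^*))-f^*\le\lambda\phi(\rho)$ for $\lambda\le1$, with equality at $\lambda=1$. Differentiating there yields
$$\langle\nabla f_\rho(p),p-p^*\rangle\ge\phi(\rho)-\rho\phi'(\rho)=-\rho^2\,(\phi(\rho)/\rho)'.$$
Integrating against the density of $\rho$, we get
$$\mathbb E\langle g,p-p^*\rangle\ge\phi(\varepsilon)-2\varepsilon\phi(\tfrac12)\ge f_\varepsilon(p)-f^*-4\varepsilon.\tag{4}$$

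Next, $\omega(r)\le\Lambda a+\Lambda r$. So the $\Lambda$-Lipschitz function $\tilde f(p)=\inf_q\{f(q)+\Lambda\|p-q\|\}$ satisfies $0\le f-\tilde f\le\Lambda a$. By the Poincaré inequality on the sphere, the odd function $\frac12(\tilde f(p+\rho u)-\tilde f(p-\rho u))$ has second moment at most $\Lambda^2\rho^2/(d-1)$. Since $\rho\ge a\sqrt d$,
$$\big(\mathbb E[\|g\|^2\mid\rho]\big)^{1/2}\le\frac d\rho\Big(\frac{\Lambda\rho}{\sqrt{d-1}}+\frac{\Lambda a}2\Big)\le2\Lambda\sqrt d.$$

Run Euclidean MD on $\frac12\mathbb B$ from the origin, with this feedback and step size $\gamma$, for $N=\lfloor T/2\rfloor$ rounds. Its linear regret against $p^*$ is at most $1/(8\gamma)+\frac\gamma2\sum_n\|g_n\|^2$. For $\gamma=1/(4\Lambda\sqrt{dN})$, this has expectation at most $\Lambda\sqrt{dN}$.

Output a uniform point of $p_n+\varepsilon\mathbb B$, where $p_n$ is a uniformly chosen iterate. By (4), the expected error is at most $4\varepsilon+\Lambda\sqrt{d/N}$. ∎

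## 5 The Lipschitz threshold

**Corollary 7.** *For a modulus $\omega$, the following are equivalent:*

1. *$L_\omega<\infty$;*
2. *$\sup_d\mathcal E^{\rm rand}_{T,d}(\omega)\to0$ as $T\to\infty$;*
3. *every fixed accuracy can be reached deterministically with $2^{o(d)}$ queries.*

*Proof.* By (2), the first statement implies the other two. If $L_\omega=\infty$, Theorem 5 gives error at least $c$ with $d$ or fewer queries, for all large $d$. Theorem 2 gives deterministic error at least $c$ with $2^{d-2}$ queries. ∎

Table 1 lists three cases. Its randomized upper bounds use $a=T^{-1/2}$ in the second row and $a=T^{-1/(4-2\alpha)}$ in the third.

| Modulus on $[0,2]$ | Deterministic error | Randomized error |
|---|---|---|
| $r$ | $O(1/\sqrt T)$ | $O(1/\sqrt T)$ |
| $r\log(2e/r)$ | $\Theta\big(T^{-2/d}(1+\frac{\log T}d)\big)$ | $\tilde\Theta(\sqrt{d/T})$ |
| $2(r/2)^\alpha$, $0<\alpha<1$ | $\Theta(T^{-(1+\alpha)/d})$ | $\tilde\Omega(\sqrt{d/T})$ and $O(\sqrt d\,T^{-1/(4-2\alpha)})$ |

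*Table 1: Minimax errors. The first row is (2). In the other rows, the deterministic entries are for $T\le e^{d^2}$, and the randomized lower bounds are for $d\le T\le cd^2/\log d$. Tildes hide powers of $\log T$.*

## 6 Discussion

### 6.1 Comparison to Lee and Valiant (2016)

The closest earlier result is their Example 1.5, which defeats deterministic polynomial-time algorithms in the plane. Appendix A takes three ideas from it: constant values, gradients along one axis, and a minimizer away from the lines through pairs of queries.

Their example imposes no fixed modulus of continuity. It also hides one coordinate of the minimizer as a number that the algorithm cannot write down, although the first gradient determines that number. Theorem 2 holds with exact arithmetic, under every non-Lipschitz modulus, and with the optimal rate. Their obstruction for randomized algorithms (Example 2.1) relies on discontinuous functions and rational queries, and Theorem 5 needs neither.

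They also give a randomized algorithm whose cost is polynomial in $d$ and $\log(1/\varepsilon)$. It has a better dependence on the accuracy $\varepsilon$ than Theorem 6, which is aimed at moderate accuracy in high dimension.

### 6.2 Comparison to other oracle lower bounds

Kerger (2026) and Zhang et al. (2026) prove near-optimal lower bounds for convex optimization from exact values. On convex functions, gradients avoid the factor $d$ in those bounds. Theorem 3 shows that an arbitrarily small star-convex perturbation removes this advantage.

Hinder et al. (2020) prove lower bounds for smooth quasar-convex functions, where the optimal rates are dimension-free. Jordan et al. (2023) and Kornowski (2026) use related resisting oracles to separate deterministic from randomized algorithms, the latter exponentially. Their problem is to find stationary points of Lipschitz functions.

## 7 Conclusion and future work

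Among moduli of continuity, the Lipschitz ones are exactly those for which the dimension-free theory of star-convex optimization holds. For all others we found the optimal deterministic error, and near the threshold we found the randomized error up to logarithms. The randomized rate for Hölder functions remains open. Our hard functions are Lipschitz with very large constants that depend on $T$, and we have not tried to minimize these constants.

## Appendix A. Proof of the lower bound in Theorem 2

Treat the output as one more query. There are then $N=T+1$ queries $p_n=(s_n,z_n)$, which we may assume to be distinct. Put
$$D=d-1,\qquad r=\tfrac18N^{-1/(d-2)},\qquad\varepsilon=\psi(r).$$
We construct an admissible $f$ with modulus $13\omega$ and $f(p_n)=\varepsilon$ for all $n$. The algorithm is given the answers for $f/13$, so its error is $\varepsilon/13\ge c\,\psi(T^{-1/(d-2)})$.

**The answers.** Start with $I_0=[-\frac14,\frac14]$. Given $p_n$, choose $\tau'\ne s_n$ in the interior of $I_{n-1}$, and set $\mu_n=3/(2(s_n-\tau'))$. Choose a non-degenerate interval $I_n\subset I_{n-1}$ such that $\mu_n(s_n-\tau)\in(1,2)$ for all $\tau\in I_n$. Declare the germ of $f$ at $p_n$ to be
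$$(s,z)\mapsto\varepsilon\,\big(1+\mu_n(s-s_n)\big).\tag{5}$$
This determines all the queries. Fix $\tau\in I_N$.

**The minimizer.** Draw $z^*$ uniformly from the ball of radius $\frac14$ in $\mathbb R^D$. It is within $r$ of a given point with probability at most $(4r)^D$. It is within $r^2$ of a given line with probability at most $D(4r^2)^{D-1}$, because the volumes of unit balls satisfy $V_D\ge2V_{D-1}/D$. We have
$$N(4r)^D+\tfrac12N^2D(4r^2)^{D-1}\le2^{-D}+\tfrac D2\,16^{-(D-1)}<1.$$
So we can fix $z^*$ at distance at least $r$ from every $z_n$, and at least $r^2$ from every line through two distinct $z_m,z_n$. Set $p^*=(\tau,z^*)$.

**Interpolating the values.** Write $z_n-z^*=r_nu_n$ with $\|u_n\|=1$, and put $h_n=\varepsilon/r_n\in(0,2]$.

Suppose $z_m\ne z_n$ and $r_m\le r_n$, and let $\theta$ be the angle between $u_m$ and $u_n$. Computing the area of the triangle $z^*z_mz_n$ in two ways gives $r_mr_n\sin\theta\ge r^2\|z_m-z_n\|$. Hence $u_m\neq u_n$, and
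$$\|u_m-u_n\|\ge\sin\theta\ge\lambda r,\qquad\text{where }\lambda:=r\,(1/r_m-1/r_n)\in[0,1].$$
By (1), $\omega(\|u_m-u_n\|)\ge\lambda\omega(r)=h_m-h_n$. Consequently, for small $a>0$, the function
$$u\mapsto\min\Big\{2,\ \min_n\big[h_n+2\omega\big((\|u-u_n\|-a)_+\big)\big]\Big\}$$
has modulus $2\omega$ and equals $h_n$ near each $u_n$. Convolving it with a narrow mollifier gives a smooth $h:\mathbb R^D\to[0,2]$ with the same two properties.

Let $H(y)=\|y\|\,h(y/\|y\|)$ and $H(0)=0$. This is a Lipschitz cone, smooth away from $0$, with $H(z_n-z^*)=\varepsilon$. If $0<\|y'\|\le\|y\|\le2$ and $b=\|y-y'\|\le2$, then (1) gives
$$|H(y)-H(y')|\le2b+2\|y'\|\,\omega(b/\|y'\|)\le6\omega(b).$$
Let $\gamma(\ell)=\max\{\ell,2\ell-1\}$ and $F(p)=\varepsilon\gamma(H(y)/\varepsilon)$. Then $F$ has modulus $12\omega$ on $\mathbb B$. It is admissible, being a maximum of smooth functions where $y\neq0$, and minimal and locally equal to $H$ where $y=0$.

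**Interpolating the germs.** Every query lies on the kink of $\gamma$, which leaves room for the declared slopes. Let $t_n=s_n-\tau$, $\kappa_n=\mu_nt_n\in(1,2)$ and $\ell_n(p)=|t|/|t_n|$. Define the admissible function
$$f_n=\varepsilon\max\big\{(1-\delta)\gamma(\ell_n),\ 1+\kappa_n(\ell_n-1)\big\}.$$
Near $p_n$ it equals (5). Since $1+\kappa_n(\ell-1)\le\gamma(\ell)\le2\ell$, we also have $|f_n-\varepsilon\gamma(\ell_n)|\le2\delta\varepsilon\ell_n$.

Distinct queries lie on distinct rays from $p^*$, because $H$ is homogeneous and equals $\varepsilon$ at all of them. So for small $\delta$, the cells $Q_n$ of width $\delta$ centered on these rays are disjoint. On $Q_n$ we have $|H(y)-\varepsilon\ell_n|\le\operatorname{Lip}(H)\sqrt d\,\delta|t|$. It follows that $|f_n-F|\le K\delta|t|$ on $Q_n$, with $K$ independent of $\delta$. The Lipschitz constants of $f_n-F$ are also bounded independently of $\delta$.

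Take $\chi=1$ near the origin, and define $f$ by (3). For small $\delta$, Lemma 1 with $\eta=1$ shows that $f$ has modulus $13\omega$. Its germ at every $p_n$ is (5). ∎

## Appendix B. Proof of Theorem 3

**Parameters.** Let $B\ge10d$ and $M\in\mathbb N$ satisfy
$$20dT^2/B+2T\,2^{T^2}/M\le\eta.\tag{6}$$
Take $\chi=1$ at all points of the cube $(-\frac12,\frac12)^{d-1}$ whose distance from its boundary is at least $1/B$.

We will choose numbers $a_1,A_1,a_2,A_2,\dots,a_T,A_T\in(0,1]$, in this order and independently of $F$. Put
$$b_j=\tfrac12a_jB^{-3M},\qquad B_j=B^2/b_j^2,$$
and require $a_{j+1}\le b_j$. Draw independently and uniformly
$$\tau,w^*\in[-\tfrac14,\tfrac14],\qquad\theta_j\in\{a_jB^{-3i}\}_{i=1}^M,\qquad\delta_j\in\{A_jB_j^{-3i}\}_{i=1}^M.$$
Set $\theta_0=\infty$. Then $2b_j\le\theta_j<a_j$, the $\theta_j$ decrease, and $\delta_j<b_j$.

Let $p^*=(\tau,w^*,x^*)\in\frac12\mathbb B$, where $x^*$ is the apex of $F$. We use the notation of Section 2.1 with $z=(w,x)$. Write $F(x)=\Phi(y)$, so that $\Phi$ is $1$-Lipschitz and positively homogeneous.

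**The function.** For each $j$, take the cubic grid of side $\delta_j$ in $\mathbb R^{d-1}$, shifted by $\delta_j$ times an independent uniform vector of $[0,1]^{d-1}$. Keep the cubes contained in the shell
$$1/\theta_{j-1}\le\|v\|<1/\theta_j.$$
Each kept cube gives two cells, one for each sign of $t$. For each such cell $Q$, draw independent uniform $\xi_Q,\zeta_Q\in[0,1]$ and let
$$f_Q=(\Phi(v_Q)+A_j\xi_Q)\,|t|+A_j\zeta_Q\,(|t|-b_j)_+.\tag{7}$$
Define $f$ by (3). It is admissible provided $F$ is regular, which holds for the convex cones used in Theorem 5; for a general cone $F$, "admissible" in Theorem 3 is to be read without the regularity requirement.

For a cell in shell $j$, we have $\|v_Q\|\le1/b_j$, and $f_Q-F$ is $(1/b_j+3)$-Lipschitz. On $Q$,
$$|f_Q-F|\le(\sqrt d\,\delta_j+2A_j)|t|\le(\sqrt d+2B_j^{3M})\,\delta_j|t|.$$
So Lemma 1 applies with a constant $K$ that does not depend on $A_j$. Since $\delta_j\le A_j$, we can choose $A_j$ so small that the contribution of shell $j$ to $f-F$ has modulus $(\eta/T)\omega$. As $f-F$ vanishes at $p^*$, this proves the first claim.

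**The simulator.** The algorithm $\mathcal A'$ draws $\tau$ and all $\theta_j,\delta_j$, and runs $\mathcal A$. It never uses $w^*$, $x^*$ or the shifts. It handles a query $p_n=(s_n,w_n,x_n)$ as follows.

1. It compares $|t_n|$ with every $\theta_j$. If $|t_n|<\theta_T$, it aborts and outputs $0$. Otherwise, the *layer* of $p_n$ is the index $j$ with $\theta_j\le|t_n|<\theta_{j-1}$.
2. It compares $\delta_j$ with the distance from $p_n$ to every earlier query of layer $j$. If one of these distances is at most $\delta_j$, it returns the affine function that it returned for the first such query.
3. Otherwise, it evaluates $F(x_n)$ and draws fresh uniform $\xi,\zeta\in[0,1]$. It returns the affine function that agrees near $p_n$ with
$$\big(F(x_n)/|t_n|+A_j\xi\big)|t|+A_j\zeta\,(|t|-b_j).\tag{8}$$

At the end, it copies the output of $\mathcal A$.

**The probability of aborting.** Fix the random seed of $\mathcal A$ and all $\theta_i,\delta_i$. Identify an answer $\alpha s+\beta$ with the pair $(\alpha,\beta)$. Each query is then a function of the earlier answers.

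Condition on $\tau$ and the earlier answers. The answer to a query of layer $i$ is either an earlier answer, or uniform on a parallelogram of area $A_i^2b_i$ inside $[-4/b_i,4/b_i]^2$. So for $i<j$, its law is bounded above by the measure
$$\text{counting measure on the earlier answers}\ +\ \sum_{i<j}(A_i^2b_i)^{-1}\,\mathrm{Leb}\big|_{[-4/b_i,4/b_i]^2}.$$
This measure does not depend on $\tau$. Its mass is at most $K_j:=T+\sum_{i<j}64A_i^{-2}b_i^{-3}$.

Replace the law of each answer by this measure, and integrate over $\tau$ first. This gives
$$\mathbb P\big(p_1,\dots,p_{n-1}\text{ have layers less than }j,\ |s_n-\tau|<a_j\big)\le4a_jK_j^T.$$
The number $K_j$ involves only earlier parameters, so we can choose $a_j$ with $4Ta_jK_j^T\le1/B$.

Let $n_j$ be the index of the first query with $|t_n|<\theta_j$, so that $n_0=1$. Except with probability $T/B$, we have $n_j>n_{j-1}$ for every $j$ with $n_{j-1}\le T$. In that case the simulator does not abort.

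**A good event.** Consider the following conditions on the simulated run, where $v_n=y_n/|t_n|$.

- **(a)** The simulator does not abort.
- **(b)** No $|t_n|$ is within a factor $B$ of any $\theta_j$. No distance between two queries of layer $j$ is within a factor $B_j$ of $\delta_j$.
- **(c)** For all $m,n$, we have $|w_n-w^*|\ge2/B$ and $\|v_m-v_n\|\ge\frac1B\big|\frac1{|t_m|}-\frac1{|t_n|}\big|$.
- **(d)** If $p_n$ has layer $j$, then $v_n$ is at distance at least $2\delta_j/B$ from the hyperplanes of grid $j$.

For (b), condition on all the randomness of the simulation except one of the $2T$ numbers $\theta_j,\delta_j$. The simulator accesses this number only through at most $T^2$ comparisons. The quantities it is compared with therefore belong to a fixed set of size at most $2^{T^2}$, namely the labels of a binary decision tree. Each label is within the forbidden factor of at most one of the $M$ candidates. So (b) fails with probability at most $2T\,2^{T^2}/M$.

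For (c) and (d), recall that $w^*$ and the uniform shift vectors are independent of the simulated run. The $w$-coordinate of $v_m-v_n$ is an affine function of $w^*$ with slope $\pm(1/|t_m|-1/|t_n|)$. So (c) fails with probability at most $(8T+4T^2)/B$. Condition (d) fails with probability at most $4dT/B$.

**On the good event, the simulator identifies the cells correctly.** Let $p_n$ have layer $j$. By (b) and (c),
$$2/\theta_{j-1}\le\|v_n\|\le1/(2\theta_j).$$
The cube of grid $j$ containing $v_n$ has diameter less than $\frac12$, so it lies in shell $j$ and was kept. By (d), $\chi_Q=1$ near $p_n$ for the corresponding cell $Q$. Since $|t_n|>b_j$, the germ of $f$ at $p_n$ is the affine function given by (7).

Queries of different layers lie in different cells. Queries of layer $j$ with opposite signs of $t$ also lie in different cells, and they are more than $\delta_j$ apart. For two queries of layer $j$ with the same sign, we claim that
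$$b_j^2\,\|v_m-v_n\|\le\|p_m-p_n\|\le(10B/b_j)\,\|v_m-v_n\|.\tag{9}$$
The first inequality follows from $|t_m|,|t_n|\ge2b_j$ and $\|y_n\|\le2$. For the second, (c) gives $|t_m-t_n|\le4B\|v_m-v_n\|$, while $y=|t|v$ gives $\|y_m-y_n\|\le2\|v_m-v_n\|+|t_m-t_n|/b_j$.

If $\|p_m-p_n\|\le\delta_j$, then (b) and (9) give $\|v_m-v_n\|<\delta_j/B^2$. By (d), the two queries share a cell. Otherwise, (b) and (9) give $\|v_m-v_n\|>B\delta_j/10\ge d\,\delta_j$, so they do not. Thus step 2 repeats an answer exactly when the cell has been visited before, and it repeats the answer given in that cell.

**Coupling.** Run $\mathcal A$ on $f$ alongside the simulation, with the same seed and the same $\tau,\theta_j,\delta_j$. Suppose that the runs agree before the $n$th answer, and that (a)–(d) hold for the first $n$ queries.

If the cell $Q$ of $p_n$ has been visited, the two answers agree. Otherwise, $(\xi_Q,\zeta_Q)$ is independent of the past. We have $F(x_n)/|t_n|=\Phi(v_n)$ and
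$$|\Phi(v_Q)-\Phi(v_n)|\le\sqrt d\,\delta_j\le A_j/B.$$
So (7) and (8) can be coupled to agree except with probability $1/B$.

Adding all the failure probabilities and using (6), the two outputs agree with probability at least $1-\eta$. ∎

## Appendix C. Proof of Lemma 4

Fix the random seed, and let $G$ be the matrix with rows $g_i$. Along with each value, record the smallest maximizing index. Let $\mathcal T$ be this extended transcript, and put $m_i=\mathbb E[g_i\mid\mathcal T]$.

For $\iota\in\{1,\dots,k\}^T$, consider the auxiliary run in which the $n$th query $x_n$ is answered by $\langle g_{\iota_n},x_n\rangle$. This run makes $T$ adaptive linear measurements of $G$, each involving one row. Let $P_\iota$ be the orthogonal projection onto the span of the measured functionals. It acts on each row separately.

By successive Gaussian conditioning, $\|P_\iota G\|_F^2$ is stochastically dominated by a $\chi^2_T$ variable. Moreover, given the auxiliary answers, $P_\iota G$ is known and $G-P_\iota G$ is standard Gaussian on the orthogonal complement.

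Let $E_\iota$ be the event that the true run has index sequence $\iota$. On this event the two runs coincide. Given the auxiliary answers, $E_\iota$ says that for every $n$ and every $i\ne\iota_n$, the number $\langle g_i,x_n\rangle$ is at most the $n$th answer, strictly so if $i<\iota_n$. This is an intersection of events that each concern a single row. Hence the rows are independent given $\mathcal T$, and for $i\ne j$,
$$\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle g_i,g_j\rangle=0.\tag{10}$$

Let $\pi_\iota$ be the probability of $E_\iota$ given the auxiliary answers. If a standard Gaussian vector is conditioned on an event of probability $\pi$, its mean $m$ satisfies $e^{\|m\|^2}\le e^{\|m\|^2/2}/\pi$ by Jensen's inequality. Therefore, with $\iota$ the realized index sequence,
$$\sum_i\|m_i\|^2\le\|P_\iota G\|_F^2+2\log(1/\pi_\iota).$$
Summing over the $k^T$ possible sequences gives
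$$\mathbb E[1/\pi_\iota]\le k^T,\qquad\mathbb Ee^{\|P_\iota G\|_F^2/4}\le k^T2^{T/2}.$$
By Jensen's inequality again, $\mathbb E\sum_i\|m_i\|^2\le6T\log k+2T\log2\le8T\log k$.

By (10), $\mathbb E\|\sum_im_i\|^2$ obeys the same bound. Since $\hat x$ is a function of $\mathcal T$,
$$\mathbb E\langle\bar g,\hat x\rangle=\frac1k\,\mathbb E\Big\langle\sum_im_i,\hat x\Big\rangle\ge-\frac{\sqrt{8T\log k}}k.\qquad∎$$
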